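# A polynomial-time approximation scheme for the fidelity divergence rate between classical and quantum processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decay of the fidelity between two processes fixes, within a factor of two, the rate at which they become distinguishable. Efficient methods for finding this decay rate are known in special cases, such as unifilar hidden Markov models and pure matrix product states. In this Letter, we give a deterministic polynomial-time approximation scheme for all stationary processes whose outputs form a matrix product density operator. No unifilarity, mixing or local purification is assumed. The scheme rests on a nonlinear transfer map, which also yields the trace norm per site of any matrix product operator. We further show that inverse-polynomial accuracy is DQC1-hard, and that purely relative accuracy is NP-hard.

---

For how long must we watch a source to tell it from a rival? Can the answer be computed from models of the two? Yang, Binder, Gu and Elliott [1] approached these questions through divergence rates. Their co-emission divergence rate (CDR) can be computed for any hidden Markov models (HMMs), but it need not reflect how easily processes are told apart. Suppose two memoryless sources each emit a shared symbol with probability $1/2$, and otherwise one of $m$ equally likely symbols of their own. Every second output identifies the source on average, yet the CDR is only $\frac12\log(1+1/m)$. Their fidelity divergence rate (FDR) does control the optimal error probability, but their method for computing it requires unifilar models.

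Several works reach further. Under regularity conditions, Rényi divergence rates of HMMs are given by eigenvalues of infinite-dimensional operators [2]. Morris proved that the matrix pressure, which covers the classical FDR, is computable, without a polynomial time bound [3]. Total variation distances between classical weighted automata now have a randomised approximation scheme [4]. That scheme compresses the domain almost losslessly, which is in general impossible for the trace norm [5].

For quantum outputs, fidelities between contiguous parts of pure matrix product states are tractable [6]. For mixed states, Liu and Zou compute certified variational bounds [7], and Lee and Moon give a numerical method for trace norms [8]. To our knowledge, no existing method is guaranteed to reach a prescribed accuracy per site in polynomial time.

In this Letter, we supply such a method. We first express the fidelity through singular values of a matrix product operator (MPO). We then show that half of any MPO can be replaced by one small positive matrix, at a cost independent of its length. Finally, we establish limits on how far the guarantee can be improved.

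Consider a source emitting one $q$-level system per time step, with $q\ge2$. A stationary process $\mathcal P$ is a sequence of density matrices $\rho_L$ on $L$ sites, such that discarding either end site of $\rho_{L+1}$ leaves $\rho_L$. A *representation* of bond dimension $D$ consists of $D\times D$ matrices $T^{xy}$ and boundary vectors with

$$\langle x_1\cdots x_L|\rho_L|y_1\cdots y_L\rangle=v_{\rm l}\,T^{x_1y_1}\cdots T^{x_Ly_L}\,v_{\rm r}\qquad(L\ge0).\tag{1}$$

These are the finitely correlated states [9]. They include all finite HMMs and all sources with finite quantum memory, whether their outputs are classical or quantum. They even include processes that no finite quantum memory can generate [10].

Throughout, logarithms have base 2 and $0<\varepsilon<1$. Inputs have rational real and imaginary parts and total bit length $s$. That an input describes a valid process is a promise.

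Let $\mathcal Q$ have marginals $\sigma_L$. Write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ and $F_L=F(\rho_L,\sigma_L)$. The FDR [1, 11] is

$$R_F(\mathcal P,\mathcal Q)=-\lim_{L\to\infty}\frac1{2L}\log F_L .\tag{2}$$

With equal priors, the least error probability after $L$ outputs lies between $F_L^2/4$ and $F_L/2$ [12]. It therefore decays at a rate between $2R_F$ and $4R_F$.

**Theorem 1.** *For any two processes with representations of bond dimension at most $D$, where $D\ge2$, the limit (2) exists in $[0,\infty]$. A deterministic algorithm decides whether it is infinite, and otherwise returns $\hat R$ with*

$$|\hat R-R_F|\le\varepsilon\,(1+R_F),$$

*in time $s^{O(1)}D^{O(\varepsilon^{-2}\log q)}$.*

For fixed $q$ and $\varepsilon$, the cost is polynomial in the size of the models, however slowly they mix.

The first obstacle is that the fidelity involves square roots. These need not be MPOs of small bond dimension, and small local purifications need not exist [13]. We avoid both by using integer powers. For $p>0$, let

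$$N_p(X)=\|X\|_p^p=\operatorname{Tr}(X^\dagger X)^{p/2}.$$

**Lemma 1.** *For density matrices $\rho,\sigma$, an integer $n\ge1$ and $p=1/(2n)$,*

$$F(\rho,\sigma)\le N_p\big((\rho\sigma)^n\big)\le F(\rho,\sigma)^{1-p}.$$

*Proof.* Let $Z=\sqrt\rho\sqrt\sigma$ have singular values $z_i$, so that $F=\sum_i z_i$. The eigenvalues of $(\rho\sigma)^n$ are $z_i^{2n}$, and Weyl's inequality gives the lower bound. Next,

$$(\rho\sigma)^n=\sqrt\rho\;(ZZ^\dagger)^{n-1}Z\;\sqrt\sigma ,$$

where the middle factor has singular values $z_i^{2n-1}$. Hölder's inequality with $1/p=\frac12+(2n-1)+\frac12$ gives $\|(\rho\sigma)^n\|_p\le F^{2n-1}$. Taking the $p$th power gives the upper bound. ∎

The operator $(\rho_L\sigma_L)^n$ is an MPO of bond dimension at most $D^{2n}$. The second obstacle is that it has exponentially many singular values. The next lemma lets us cut it into pieces.

**Lemma 2.** *Let $0<p\le2$, and let $Y_1,\dots,Y_\chi$ be linearly independent matrices. There is a positive-definite $\chi\times\chi$ matrix $G$ such that, for all matrices $X_1,\dots,X_\chi$ of any common size and not all zero,*

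$$\frac1{2\chi}\le\frac{N_p\big(\sum_jX_j\otimes Y_j\big)}{\operatorname{Tr}\big(\sum_{ij}G_{ij}X_i^\dagger X_j\big)^{p/2}}\le2\chi .\tag{3}$$

The denominator is the value obtained by replacing each $Y_j$ with the $j$th column of $G^{1/2}$. Thus $\chi$ short vectors can stand in for one side of a cut, whatever lies on the other.

The matrix $G$ comes from Lewis's change of basis [14] in its noncommutative form [15], and we find it by adapting the Cohen–Peng iteration [16]. For $p\ge1$, estimates of this kind follow from duality. Lemma 1 requires $p$ near zero, where duality is unavailable. There we extrapolate from $p=2$, in the spirit of Ref. [17], with a loss that is uniform in $p$.

We now sweep along the chain, absorbing a block of sites and then applying Lemma 2. This gives a nonlinear transfer map on positive matrices. At $p=2$ it is, up to normalisation, the linear transfer map that underlies the CDR.

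**Theorem 2.** *Let $O$ be any MPO on $L$ sites with bond dimension at most $\chi$, where $\chi\ge2$, and let $p\in(0,2]$ be rational. A deterministic algorithm decides whether $O=0$, and otherwise finds $\log N_p(O)$ within $\varepsilon L$, in time $(s/p)^{O(1)}\chi^{O(\varepsilon^{-1}\log q)}$.*

The operator need not be Hermitian or translation invariant, so the theorem applies directly to finite chains.

**Corollary 1.** *Let $\rho,\sigma$ be density matrices on $L$ sites, given as MPOs of bond dimension at most $D$, where $D\ge2$, with $F=F(\rho,\sigma)>0$.*

1. *$\log F$ can be found within $\varepsilon(L+|\log F|)$ in time $s^{O(1)}D^{O(\varepsilon^{-2}\log q)}$.*
2. *If the states commute, or are supplied as $XX^\dagger$ and $YY^\dagger$ for such MPOs $X,Y$, then error $\varepsilon L$ is reached in time $s^{O(1)}D^{O(\varepsilon^{-1}\log q)}$.*
3. *The bounds in part 2 also hold for the logarithmic negativity of $\rho$ across any bipartition of the sites, and for its Rényi entropy of any fixed rational order in $(0,2]\setminus\{1\}$.*

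Lemma 2, Theorem 2 and Corollary 1 are proved in Supplementary Information B, and an example is worked through in Supplementary Information C.

To reach Theorem 1, we must also know how long a chain suffices. Supplementary Information D shows that a length $s^{O(1)}D^{O(1/\varepsilon)}$ always does. The same estimates verify the requirements that Ref. [1] places on a distinguishability measure. Call a process *ergodic* if the variance of the time average of each local observable tends to zero. Call a representation *minimal* if the process has none of smaller bond dimension.

**Theorem 3.** *On processes with finite representations, $R_F$ is non-negative, symmetric and model-independent. It is positive for distinct ergodic processes. As a map from valid representations to $[0,\infty]$, it is continuous at every pair of minimal representations.*

The last statement needs some restriction. Let $\mathcal P$ emit only zeros, and let $\mathcal Q$ be the Markov chain that flips $0\to1$ with probability $1/2$ and $1\to0$ with probability $\delta$. Then $R_F=1/4$ for every $\delta>0$, while $R_F=\infty$ at $\delta=0$.

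Theorem 1 has a cost that grows quickly with $1/\varepsilon$, and an error with an additive part. Both features have complexity-theoretic causes, as we prove in Supplementary Information E.

**Theorem 4.** *The following hold for ergodic processes with $q=3$.*

1. *Suppose a classical algorithm meets the guarantee of Theorem 1 in time polynomial in $s$ and $1/\varepsilon$. Then normalised traces of quantum circuits can be estimated to inverse-polynomial accuracy in classical polynomial time. This task is complete for the one-clean-qubit class DQC1 [18].*
2. *Approximating $R_F$ within any constant factor is NP-hard, even for classical HMMs.*

In summary, the FDR can be approximated in polynomial time at every fixed accuracy, for all finite-memory processes over a fixed output dimension. Beyond the comparison of stochastic models, the method gives rigorous access to mixed-state fidelities and negativities per site in spin chains. The worst-case exponents are large, and we make no claim about practical speed. It remains open whether $\varepsilon^{-2}$ can always be replaced by $\varepsilon^{-1}$, and whether a quantum computer can achieve a cost polynomial in both $D$ and $1/\varepsilon$.

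---

# Supplementary Information

We (A) fix notation and list the matrix inequalities used, (B) treat finite chains, and (C) illustrate the sweep. We then (D) pass to infinite chains and (E) prove the hardness results.

## A: Matrix product operators and their singular values

An MPO has matrix elements of the form (1), with matrices that may depend on the site. Equivalently, each site carries a matrix $M$ with operator entries $M_{ij}=\sum_{xy}M^{xy}_{ij}|x\rangle\langle y|$. Adjacent sites combine by $(MM')_{ik}=\sum_jM_{ij}\otimes M'_{jk}$. Bond dimensions multiply under products of MPOs.

Powers of positive semidefinite matrices are taken on their supports. We use the following standard facts [19].

- **Elementary properties.** $N_p$ is multiplicative under tensor products and additive under direct sums. It does not increase on passing to a submatrix. For $t>0$, $\operatorname{Tr}A^t$ is monotone in $A\ge0$.
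- **Rotfel'd.** $N_p(X+Y)\le N_p(X)+N_p(Y)$ for $0<p\le1$.
- **Weyl.** The eigenvalues of a square matrix satisfy $\sum_i|\lambda_i(X)|^p\le N_p(X)$ for all $p>0$.
- **Hölder.** $\|XY\|_p\le\|X\|_u\|Y\|_v$ for all $u,v>0$ with $1/p=1/u+1/v$.
- **Araki–Lieb–Thirring.** $\operatorname{Tr}(BAB)^t\ge\operatorname{Tr}(B^{2t}A^t)$ for $A,B\ge0$ and $0<t\le1$.
- **Löwner–Heinz.** If $0<A\le B$ and $0\le t\le1$, then $B^{-t}\le A^{-t}$.

## B: Proof of Lemma 2, Theorem 2, and Corollary 1

*Step 1: a balanced basis suffices.* Put $A=(\sum_jX_j^\dagger X_j)^{1/2}$ and $B=(\sum_jY_j^\dagger Y_j)^{1/2}$. Call the $Y_j$ *balanced* if the matrix

$$\Gamma_{ij}=\operatorname{Tr}(B^{p-2}Y_i^\dagger Y_j)$$

satisfies $\frac12 I\le\Gamma\le2I$. Assume this for now. Then $\operatorname{Tr}B^p=\operatorname{Tr}\Gamma\le2\chi$.

Let $U_j=X_jA^{-1}$ and $V_j=Y_jB^{-1}$. Both $\sum_jU_j^\dagger U_j$ and $\sum_jV_j^\dagger V_j$ are projectors, and

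$$O:=\sum_jX_j\otimes Y_j=W(A\otimes B),\qquad W=\sum_jU_j\otimes V_j .$$

The operator $W$ is the product of the block row $(I\otimes V_j)_j$ and the block column $(U_j\otimes I)_j$. These have norms at most $\sqrt\chi$ and $1$, so $W^\dagger W\le\chi I$. Hence

$$N_p(O)\le\chi^{p/2}\operatorname{Tr}A^p\operatorname{Tr}B^p\le2\chi\cdot\chi^{p/2}\operatorname{Tr}A^p.\tag{S1}$$

For the other direction, use Araki–Lieb–Thirring and the bound $t^{p/2}\ge\chi^{p/2-1}t$ on $[0,\chi]$:

$$N_p(O)\ge\operatorname{Tr}\big[(A^p\otimes B^p)(W^\dagger W)^{p/2}\big]\ge\chi^{p/2-1}\sum_{ij}\Lambda_{ij}\Gamma_{ij}.$$

Here $\Lambda_{ij}=\operatorname{Tr}(A^pU_i^\dagger U_j)$ is positive semidefinite, with trace $\operatorname{Tr}A^p$. The sum equals $\operatorname{Tr}(\Lambda^{\mathsf T}\Gamma)\ge\frac12\operatorname{Tr}\Lambda$. Therefore

$$N_p(O)\ge\frac1{2\chi}\cdot\chi^{p/2}\operatorname{Tr}A^p.\tag{S2}$$

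*Step 2: finding a balanced basis.* For arbitrary independent $Y_j$ and a $\chi\times\chi$ matrix $K>0$, define

$$S(K)=\sum_{ij}(K^{-1})_{ji}Y_i^\dagger Y_j,\qquad \Phi(K)_{ij}=\operatorname{Tr}\big(S(K)^{p/2-1}Y_i^\dagger Y_j\big).$$

The kernel of $S(K)$ is the common kernel of the $Y_j$, whatever $K$ is. Linear independence then gives $\Phi(K)>0$.

Make the substitution

$$\tilde Y_a=\sum_j(K^{-1/2})_{ja}Y_j,\qquad \tilde X_a=\sum_j(K^{1/2})_{aj}X_j .$$

It leaves $O$ unchanged, and gives

$$\tilde B^2=S(K),\qquad\tilde\Gamma=K^{-1/2}\Phi(K)K^{-1/2},\qquad\tilde A^2=\sum_{ij}K_{ij}X_i^\dagger X_j .$$

Consider the metric $d(K,K')=\min\{\log t:t^{-1}K\le K'\le tK\}$, and put $e(K)=d(K,\Phi(K))$. If $e(K)\le1$, the new basis is balanced. Then (S1) and (S2) give (3) with $G=\chi K$.

The map $S$ reverses order, so $\Phi$ preserves order by Löwner–Heinz. Also $\Phi(tK)=t^{1-p/2}\Phi(K)$. Thus $\Phi$ contracts $d$ by a factor $1-p/2$. If $K'$ is any matrix within distance $p/16$ of $\Phi(K)$, then

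$$e(K')\le\frac p{16}+\Big(1-\frac p2\Big)\Big(e(K)+\frac p{16}\Big)\le\Big(1-\frac p2\Big)e(K)+\frac p8 .$$

Starting from $K=I$, we reach $e(K)\le\frac12$ after $O(p^{-1}\log(2+e(I)))$ such steps. This proves Lemma 2. A final rounding of $K$ within distance $\frac14$ keeps $e(K)\le1$.

*Step 3: the sweep.* Divide the chain into $k$ blocks of length $\ell=\lceil2\log(2\chi)/\varepsilon\rceil$, the last possibly shorter. Let $M^{[t]}$ be the tensor of block $t$, with the boundary vectors absorbed. At the cut after block $t$, write

$$O=\sum_jP^{(t)}_j\otimes R^{(t)}_j .$$

The Gram matrices $H^{(t)}_{ij}=\operatorname{Tr}(R_i^{(t)\dagger}R_j^{(t)})$ are computed exactly by ordinary contraction, and have polynomial bit length. So does $\operatorname{Tr}O^\dagger O$, which decides whether $O=0$.

Suppose $O\ne0$. At each cut, use $H^{(t)}$ to select a basis among the $R_j^{(t)}$, and absorb the expansion coefficients of the others into the tensor on the left. We may thus assume that the $R^{(t)}_j$ are linearly independent.

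Start with $G^{(k)}=1$. Given $G^{(t)}>0$, let $g_j$ be the columns of its square root, and put

$$O^{[t]}=\sum_jP_j^{(t)}\otimes g_j=\sum_iP_i^{(t-1)}\otimes Y_i,\qquad Y_i=\sum_jM^{[t]}_{ij}\otimes g_j .$$

The $Y_i$ are independent, because any relation among them would also hold among the $R_i^{(t-1)}$. Lemma 2 therefore supplies $G^{(t-1)}$, with $N_p(O^{[t-1]})$ within a factor $2\chi$ of $N_p(O^{[t]})$. The computation uses only the $q^\ell$-dimensional rational matrices

$$Y_i^\dagger Y_j=\sum_{ab}G^{(t)}_{ab}M_{ia}^{[t]\dagger}M^{[t]}_{jb}.$$

We have $O^{[k]}=O$, and there are at most $L/\ell$ replacements. Together they change $\log N_p$ by at most $\varepsilon L/2$. The last matrix $O^{[1]}$ has size at most $\chi q^\ell\times q^\ell$, and we evaluate $\log N_p(O^{[1]})$ directly within $\varepsilon/2$.

*Step 4: bit lengths.* We must check that the required precision does not compound between blocks. Each replacement is valid for arbitrary left factors. Consequently, for every vector $c$, the number $(c^\dagger G^{(t)}c)^{p/2}$ lies within a factor $(2\chi)^k$ of $N_p(\sum_jc_jR_j^{(t)})$. The latter lies between $(c^\dagger H^{(t)}c)^{p/2}$ and $q^L(c^\dagger H^{(t)}c)^{p/2}$.

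All eigenvalues of all $G^{(t)}$ therefore lie in $[2^{-h},2^h]$, for a single $h=(s/p)^{O(1)}$. The rounding allowed in Step 2 lets us store each $G^{(t)}$ with $(s/p)^{O(1)}$ bits.

Within a block, the data consequently have size polynomial in $s$, $1/p$ and $q^\ell$. The logarithms of the nonzero eigenvalues of $S(I)$ and $\Phi(I)$ are then polynomially bounded in magnitude, and so is $e(I)$. All iterates stay within polynomial distance $d$ of $I$. Polynomially many bits thus suffice to evaluate the matrix powers to the accuracy needed in Step 2. Since $q^\ell=\chi^{O(\varepsilon^{-1}\log q)}$, this proves Theorem 2. ∎

For part 1 of Corollary 1, take $n=\lceil1/\varepsilon\rceil$ and $p=1/(2n)$, and apply Theorem 2 to $(\rho\sigma)^n$. Lemma 1 adds an error of at most $p|\log F|$. For part 2, use $F=N_{1/2}(\rho\sigma)$ for commuting states, and $F=N_1(X^\dagger Y)$ for purified ones. For part 3, apply Theorem 2 to the partial transpose of $\rho$ with $p=1$, or to $\rho$ itself. ∎

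## C: Pedagogical example of the sweep

Consider two perturbed coins [1], that is, symmetric binary Markov chains with flip probabilities $u,v\in(0,1)$. The states commute, so we take $O=\rho_L\sigma_L$ and $p=1/2$. Letting the bond index be the next symbol gives

$$M_{ij}=P(j|i)Q(j|i)\,|i\rangle\langle i| .$$

Put $a=\sqrt{uv}$ and $b=\sqrt{(1-u)(1-v)}$, and suppose $G=\gamma^4I$. After a block of $\ell$ sites, $Y_0$ and $Y_1$ have orthogonal supports and ranges, with

$$N_{1/2}(Y_i)=\gamma\,(a+b)^{\ell-1}(a^4+b^4)^{1/4}.$$

The fixed point of $\Phi$ is $K=N_{1/2}(Y_i)^4I$, and the next matrix is $G=2K$. The sweep therefore estimates the rate as

$$-\frac12\log(a+b)+\frac1{2\ell}\log\frac{a+b}{[2(a^4+b^4)]^{1/4}} .$$

The first term is the exact FDR. The second is the cost of cutting, and has magnitude at most $1/(4\ell)$ however small the flip probabilities are.

## D: Proof of Theorems 1 and 3

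We bound the effect of finite length from both sides. The first bound extends the upper factorisation property of Ref. [20] to general representations.

**Lemma 3.** *A process with a finite representation satisfies $\rho_{L+L'}\le C_\rho\,\rho_L\otimes\rho_{L'}$ for all $L,L'$. For rational input, $\log C_\rho\le s^{O(1)}$. The constant is locally bounded near a minimal representation.*

*Proof.* Write $\omega(w)$ for the matrix element (1), where $w$ is a word in the pairs $(x,y)$. The Hankel matrix $\omega(uv)$ has rank equal to the minimal bond dimension. Words shorter than $D$ span its rows and columns. Choose among them an invertible submatrix $H_{ij}=\omega(u_iv_j)$ of that rank. Then

$$\omega(uv)=\sum_{ij}\omega(uv_j)(H^{-1})_{ji}\,\omega(u_iv).$$

In operator form, $\rho_{L+L'}=\sum_{ij}(H^{-1})_{ji}X_j\otimes Y_i$. Here $X_j=(I\otimes\langle\mathbf x|)\rho_{L+|v_j|}(I\otimes|\mathbf y\rangle)$, where $\mathbf x,\mathbf y$ are the two strings making up $v_j$. The $Y_i$ are defined likewise from the other end.

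Positivity and Cauchy–Schwarz give

$$|\langle\psi|X_j|\phi\rangle|\le\|\sqrt{\rho_L}\,\psi\|\,\|\sqrt{\rho_L}\,\phi\| .$$

So $X_j=\sqrt{\rho_L}\,Z_j\sqrt{\rho_L}$ with $\|Z_j\|\le1$, and similarly for $Y_i$. The inequality follows with $C_\rho=\sum_{ij}|(H^{-1})_{ji}|$. Cramer's rule bounds this constant. Near a minimal representation, the same $H$ remains invertible and of maximal size. ∎

The fidelity is monotone in each argument and multiplicative under tensor products. Hence $F_{L+L'}\le CF_LF_{L'}$ with $C=\sqrt{C_\rho C_\sigma}$. By Fekete's lemma the limit (2) exists, and

$$2^{-2LR_F}\le C\,F_L\qquad\text{for every }L\ge1.\tag{S3}$$

The opposite bound follows the extremal-norm strategy of Bochi [21] and Morris [3], with Lemma 2 in the role of John's ellipsoid.

**Lemma 4.** *Let $O_L$ have the form (1), with bond dimension at most $\chi$. Suppose its matrices and boundary vectors have norm at most $\beta$, where $\beta\ge1$. Let $0<p\le1$ and $\lambda=\limsup_L N_p(O_L)^{1/L}\le1$. Then for all $\ell\ge1$ and $k>\chi$,*

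$$N_p(O_{k\ell})\le\beta^{2p}\chi\,(4\chi^3)^k\,(q^2\beta^p)^{\chi\ell}\,\lambda^{(k-\chi)\ell}.$$

*Proof.* Write $M^w$ for the matrix product along a word $w$, and $M^{(L)}$ for the operator-valued matrix of $L$ sites. Restrict the bond space to the span of the columns $M^wv_{\rm r}$, and then to the span of the rows $v_{\rm l}M^w$. In orthonormal bases, this preserves every $O_L$ and increases no norm. Both families now span the bond space.

Each entry $M^{(L)}_{ij}$ is then a fixed finite linear combination of operators $v_{\rm l}M^uM^{(L)}M^wv_{\rm r}$. These are submatrices of $O_{L+|u|+|w|}$. Fix $\mu>\lambda$. By Rotfel'd's inequality, $N_p(M^{(L)}_{ij})=o(\mu^L)$.

For a row vector $c$, put $z_t(c)=\sum_jN_p\big((cM^{(t\ell)})_j\big)$, so that $z_0(c)=\sum_j|c_j|^p$. By the preceding estimate and Rotfel'd's inequality, there is an $m\ge1$ with $z_m(c)\le\mu^{m\ell}z_0(c)$ for all $c$. Define

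$$Y(c)=\bigoplus_{t=0}^{m-1}\mu^{-t\ell/p}\bigoplus_j\,(cM^{(t\ell)})_j .$$

This map is linear, and the term $t=0$ makes it injective. Prepending a block shifts $t$ by one. With $e_j$ the basis row vectors, this gives

$$N_p\Big(\sum_j(cM^{(\ell)})_j\otimes Y(e_j)\Big)=\mu^\ell\sum_{t=1}^m\mu^{-t\ell}z_t(c)\le\mu^\ell N_p(Y(c)).\tag{S4}$$

Apply Lemma 2 to the $Y(e_j)$. Keeping the map $Y$ fixed, pass to an orthonormal basis in which $G$ is diagonal; the left side of (S4) is unaffected. In this basis, put

$$w_j=G_{jj}^{p/2}>0,\qquad \mathbb E_{ij}=N_p(M_{ij}^{(\ell)}).$$

The matrix $\mathbb E$ generalises the fidelity transfer matrix of Ref. [1]. Using (3), then (S4) with $c=e_i$, then (3) again, we obtain

$$\mathbb E_{ij}w_j\le\operatorname{Tr}\Big(\sum_aG_{aa}M_{ia}^{(\ell)\dagger}M_{ia}^{(\ell)}\Big)^{p/2}\le2\chi\,\mu^\ell N_p(Y(e_i))\le4\chi^2\mu^\ell w_i .$$

The product of the entries of $\mathbb E$ around a cycle of length $t$ is thus at most $(4\chi^2\mu^\ell)^t$. Each single entry is at most $(q^2\beta^p)^\ell$, because $M^{(\ell)}_{ij}$ has $q^{2\ell}$ matrix elements of modulus at most $\beta^\ell$.

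Expand $O_{k\ell}$ over its at most $\chi^{k+1}$ paths of bond indices. Each path splits into cycles and fewer than $\chi$ remaining edges. Rotfel'd's inequality gives

$$N_p(O_{k\ell})\le\beta^{2p}\chi^{k+1}\max_{0\le t<\chi}(q^2\beta^p)^{\ell t}(4\chi^2\mu^\ell)^{k-t}.$$

This bound no longer refers to the basis. Letting $\mu\downarrow\lambda$ proves the claim. ∎

Now take $O_L=(\rho_L\sigma_L)^n$, with $p=1/(2n)$ and $\chi=D^{2n}$. Let $b\ge1$ bound the norms of all input matrices and boundary vectors; for rational input we may take $\log b=O(s)$. Each matrix of $O_L$ is a sum of $q^{2n-1}$ Kronecker products of $2n$ input matrices, so $\beta=(qb)^{2n}$ is admissible. Lemma 1 gives $\lambda\le2^{-2(1-p)R_F}$.

Put $L=k\ell$ and $r_L=-\frac1{2L}\log N_p(O_L)$. Lemma 4 bounds $r_L$ from below, while Lemma 1 and (S3) bound it from above:

$$(1-p)\Big(1-\frac\chi k\Big)R_F-\frac\chi k\log(q^3b)-\frac{3\log\chi}{\ell}\;\le\; r_L\;\le\; R_F+\frac{\log C}{2L}.\tag{S5}$$

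Using the a priori bound on $C$ from Lemma 3, choose

$$n=\Big\lceil\frac1\varepsilon\Big\rceil,\qquad\ell=\Big\lceil\frac{12\log\chi}{\varepsilon}\Big\rceil,\qquad k=\Big\lceil\frac{4(\chi\log(q^3b)+\log C)}{\varepsilon}\Big\rceil .$$

Then $L=s^{O(1)}D^{O(1/\varepsilon)}$. By (S5), $R_F=\infty$ exactly when $O_L=0$. Otherwise $|r_L-R_F|\le\varepsilon R_F+\varepsilon/2$. Theorem 2 tests whether $O_L=0$ and finds $r_L$ within $\varepsilon/2$, in time $s^{O(1)}D^{O(\varepsilon^{-2}\log q)}$. This proves Theorem 1. ∎

The first three properties in Theorem 3 follow from the definition. Distinct ergodic processes differ in the mean of some local observable. Measuring its time average distinguishes them with vanishing error, so $F_L\to0$. Then $CF_L<1$ for some $L$, and (S3) gives $R_F>0$.

For continuity, put $R_L=-\frac1{2L}\log F_L$. This is a continuous function of the representations, and $R_L\ge r_L$ by Lemma 1. Near a pair of minimal representations, $b$ and $C$ are bounded. With $n$ and $\ell$ as above and all sufficiently large $k$, (S3) and (S5) give

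$$R_L-\frac{\log C}{2L}\le R_F\le\frac{R_L+\varepsilon}{1-\varepsilon}$$

throughout a neighbourhood. Let the representations converge, then let $k\to\infty$, and finally let $\varepsilon\to0$. This proves Theorem 3. ∎

## E: Proof of Theorem 4

Given a state $\alpha$ on $m$ qubits, form a process by repeating the block $|\#\rangle\langle\#|\otimes\alpha$ with a uniformly random offset. Here $|\#\rangle$ is a third basis state. The process is stationary and ergodic.

If $\alpha$ is a sum of $J$ rational product operators, the process has a rational representation of bond dimension at most $mJ+1$. The bond records the term and the position within the block. The boundary vectors supply the traces of the omitted factors.

Compare the processes built from states $\alpha$ and $\tau$. On more than $m$ sites, different offsets have orthogonal supports. Each complete block contributes a factor $F(\alpha,\tau)$, and each incomplete block a factor between $F(\alpha,\tau)$ and $1$. Hence

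$$R_F=-\frac{\log F(\alpha,\tau)}{2(m+1)}.\tag{S6}$$

*Part 1.* We use a clock construction; for related hardness results on Schatten norms, see Ref. [22]. Let $U=U_T\cdots U_1$ be a circuit of two-qubit gates. Rational unitaries are dense, so we may take the gates rational. After padding with identities, $T\ge2$ is a power of two. Define the unitary

$$W=\sum_{t=0}^{T-1}|t+1\bmod T\rangle\langle t|\otimes U_{t+1},$$

acting on $m$ qubits including the clock. It is a sum of at most $16T$ product operators. Writing $\operatorname{tr}$ for the normalised trace, we have $\operatorname{tr}W=0$ and $\operatorname{tr}(W^T)=\operatorname{tr}U$.

For a rational point $z$ on the unit circle, take

$$\alpha_z=\frac{(I-zW)(I-zW)^\dagger}{2^{m+1}},\qquad\tau=\frac I{2^m}.$$

Then $F(\alpha_z,\tau)=g(z)/\sqrt2$, where $g(z)=\operatorname{tr}|I-zW|$. The function $g$ is 1-Lipschitz. It also satisfies $g\ge\frac12\operatorname{tr}|I-zW|^2=1$, so $R_F\le1$.

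The $j$th Fourier coefficient of $|1-e^{i\theta}|$ is $-4/[\pi(4j^2-1)]$. Therefore

$$\operatorname{tr}U=-\frac{4T^2-1}{8}\int_0^{2\pi}g(e^{i\theta})\,e^{-iT\theta}\,d\theta .$$

By (S6), the supposed algorithm evaluates $g$ to any inverse-polynomial accuracy in polynomial time. A Riemann sum over polynomially many rational points of the circle then estimates $\operatorname{tr}U$ to inverse-polynomial accuracy.

*Part 2.* Take a 3-SAT formula with $m$ variables and $J$ clauses, each on three distinct variables. Let $\tau$ be the distribution that picks a uniformly random clause, and then a uniformly random assignment violating it. Let $u$ be the uniform distribution on all assignments, and put

$$\alpha=(1-\eta)\tau+\eta u,\qquad\eta=4^{-m}/J .$$

Both are mixtures of product distributions, so their block processes are HMMs of polynomial size.

If the formula is satisfiable, some assignment lies outside the support of $\tau$. Cauchy–Schwarz gives $F^2\le1-\eta2^{-m}$, and so $1-F\ge\eta2^{-m}/2$.

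If it is unsatisfiable, then $u\le J\tau$ everywhere, and

$$1-F=\frac12\sum_x\big(\sqrt{\alpha(x)}-\sqrt{\tau(x)}\big)^2\le\frac{\eta^2}2\sum_x\frac{(u(x)-\tau(x))^2}{\tau(x)}\le\frac{\eta^2J}{2}=\frac{\eta\,4^{-m}}2 .$$

We have $-\ln F\ge1-F$ always, and $-\ln F\le2(1-F)$ when $F\ge\frac12$. By (S6), the values of $R_F$ in the two cases are separated by a factor of at least $2^{m-1}$. A constant-factor approximation would therefore decide satisfiability. ∎
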